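# The Fastest Possible Rates in the Bayesian Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

(Abbreviated Title: Fastest Rates in the Bayesian CLT)

**Abstract**

Let $D_n$ be the expected Kullback-Leibler distance from the posterior to the nearest normal density, given $n$ i.i.d. observations from a finite dimensional family. Clarke and Barron gave conditions under which $D_n\to0$. We determine how fast this can happen. If the family is Lipschitz in Hellinger distance on a ball where the prior is bounded away from zero, then $D_n$ is at least of order $n^{-2}$, unless the log-likelihood is exactly quadratic on that ball. If the Lipschitz condition holds on all bounded subsets of an open connected parameter space and the prior is continuous, then $D_n$ is at least of order $n^{-3}$, unless the posterior is exactly normal for every $n$. Both bounds are attained. Under smoothness and moment conditions, $D_n$ is either identically zero or asymptotic to $c/n$, $c/n^2$ or $c/n^3$, and $c$ is identified. An example with infinite Fisher information converges faster than every power.

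*AMS subject classifications.* Primary 62F15; secondary 62B10, 62E20.

*Key words and phrases.* Bernstein-von Mises theorem, Kullback-Leibler information, lower bounds, normal likelihood, reparametrization.

---

**1. Introduction.** We study how close to normal a posterior can be without being normal. Let $\{p_\theta:\theta\in\Omega\}$, with $\Omega\subset\mathbf R^d$ open, be a jointly measurable family of densities with respect to a $\sigma$-finite measure $\lambda$. The parameter $\Theta$ has prior density $w$, which is set to zero outside $\Omega$. Given $\Theta=\theta$, the observations $X_1,\dots,X_n$ are independent with density $p_\theta$. Write $f_n(\theta,x^n)=w(\theta)p_\theta^n(x^n)$ for the joint density, $m_n$ for the marginal density of $X^n$, and $w_n=f_n/m_n$ for the posterior. We consider

$$D_n=E_m\inf_\phi D(w_n\,\|\,\phi),\qquad T_n=E_m\inf_\phi\int|w_n-\phi|\,d\theta, \tag{1.1}$$

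where $\phi$ ranges over the normal densities on $\mathbf R^d$ and $E_m$ is expectation under $m_n$. When the posterior has a covariance, the first infimum is attained by matching its mean and covariance. The inequalities of Pinsker and Jensen give

$$D_n\ge T_n^2/2. \tag{1.2}$$

Clarke and Barron (1990) proved, under regularity conditions, that $D_n\to0$, and related this convergence to an expansion of the mutual information $I(\Theta;X^n)$. Our question is how far their conclusion can be strengthened, given a free choice of family, parametrization and prior.

The corresponding question for sums has a known answer. Barron (1986) proved the central limit theorem in relative entropy, and Bobkov, Chistyakov and Götze (2013, Corollary 1.2) found its rate. Given enough moments and finite entropy, the distance to normality is of order $n^{-(k-2)}$, where $k\ge3$ is the order of the first nonzero cumulant beyond the variance. Thus every integer power of $1/n$ can be reached by matching moments.

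For posteriors the hierarchy stops at the third power. Theorem 2.1 assumes only that the family is Lipschitz in Hellinger distance on some ball where the prior is bounded away from zero. It gives

$$\liminf_{n\to\infty} nT_n>0,\qquad \liminf_{n\to\infty} n^2D_n>0, \tag{1.3}$$

unless the log-likelihood of a single observation is a quadratic polynomial in $\theta$ on that ball. Theorem 2.2 assumes the Lipschitz condition on all bounded sets, a connected parameter space and a continuous prior. It gives

$$\liminf_{n\to\infty} n^{3/2}T_n>0,\qquad\liminf_{n\to\infty} n^3D_n>0, \tag{1.4}$$

unless the posterior is exactly normal at every sample size. Theorem 2.3 shows, under smoothness and moment conditions, that the only possible behaviors are

$$D_n\sim c_1/n,\qquad D_n\sim c_2/n^2,\qquad D_n\sim c_3/n^3,\qquad D_n\equiv0. \tag{1.5}$$

In the smooth case there is a short explanation. Let $\ell$ be the log-likelihood of a scalar parameter. To remove the $1/n$ term one needs $E_\theta\ell'''=0$. To remove the $1/n^2$ term one also needs $E_\theta\ell''''=0$, and $\ell'''$ must be a multiple of the score, since otherwise it fluctuates at the posterior mode. Differentiating $E_\theta\ell'''=0$ shows that this multiple is zero. Only the prior is then left, and it contributes at order $1/n^3$.

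We turn to related work. Expansions of smooth posteriors are given by Johnson (1970), and Hipp and Michel (1976) studied the rate $n^{-1/2}$ in variation. Convergence in the reverse Kullback-Leibler distance is treated by Lu, Stuart and Weber (2017) and Dehaene (2019). The closest lower bounds we know are those of Katsevich (2023) and Durante, Pozza and Szabo (2024). They bound the error of the Laplace approximation from below, at order $n^{-1/2}$ in variation, and Katsevich also finds the dependence on dimension. These bounds rest on the cubic Taylor term of a smooth log posterior, so they leave open what happens when that term is absent or does not exist. In fixed dimension, (1.3) and (1.4) cover both situations and apply to every normal approximation.

The idea of removing the cubic term by reparametrization is old; see Anscombe (1964), Sprott (1973), Hougaard (1982), Kass (1984) and Kass and Slate (1994). Our results show that this first improvement is, outside the quadratic families, also the last.

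The lower bounds are proved without Taylor expansion. A third difference annihilates the logarithm of any normal density, and also the normalizing constant of the posterior. What remains is a sum of independent terms, to which we apply a concentration function inequality. Theorem 2.3 is proved separately, by the classical method of Laplace.

Section 2 contains the conditions, the theorems and three examples. The theorems are proved in Sections 3, 4 and 5. Section 6 gives applications to standard families and to the mutual information.

**2. Conditions and Main Results.** Put $\ell_\theta(x)=\log p_\theta(x)$, and let $\rho(\theta,\eta)$ be the $L^2(\lambda)$ distance between $p_\theta^{1/2}$ and $p_\eta^{1/2}$. We write $E_\theta$ for expectation given $\theta$, and $E$ for expectation under the joint law.

A function is *log-quadratic* on an open set $U$ if it equals $e^q$ almost everywhere on $U$, for a polynomial $q$ of degree at most two. The family is *quadratic* on $U$ if, for $\lambda$-almost every $x$, the function $\theta\mapsto p_\theta(x)$ is log-quadratic on $U$ or vanishes almost everywhere on $U$. The normal location family is quadratic. So are normal regression with random design and known variance, and Brownian motion with unknown drift observed up to a bounded stopping time.

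The lower bounds need one condition on the family. It refers to a subset of $\Omega$.

**Condition 1:** *There is a constant $K>0$ such that $\rho(\theta,\eta)\le K|\theta-\eta|$ for all $\theta$ and $\eta$ in the subset.*

On a convex set, this holds if $p_\theta^{1/2}$ is differentiable in $L^2(\lambda)$ with bounded Fisher information. If only the differentiability is assumed on an open set, as in Clarke and Barron (1990), Baire's theorem still provides a ball in that set on which Condition 1 holds. The densities may vanish, and neither identifiability nor positive Fisher information is required.

**Theorem 2.1:** *Let Condition 1 hold on an open ball $B\subset\Omega$, and let $w_0>0$.*

*a) Suppose the family is not quadratic on $B$. There is a $c>0$, depending only on the family and $B$, and an $n_0$, depending also on $w_0$, such that*

$$T_n\ge \frac{c\,w_0}{n},\qquad D_n\ge\frac{c^2w_0^2}{2n^2} \tag{2.1}$$

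*for all $n\ge n_0$ and all priors with $w\ge w_0$ on $B$.*

*b) Suppose $w\ge w_0$ on $B$ and $w$ is not log-quadratic on $B$. Then (1.4) holds.*

Nothing is assumed outside $B$. Part a) is uniform over priors, so choosing the prior as a function of $n$ does not help while it stays above $w_0$ on $B$. The next result is global.

**Theorem 2.2:** *Let $\Omega$ be connected, let Condition 1 hold on every bounded subset of $\Omega$, and let $w$ be continuous on $\Omega$. Then exactly one of the following holds.*

*i) The complement of $\Omega$ is null, the prior is normal and the family is quadratic on $\Omega$. In this case $D_n=0$ for every $n$.*

*ii) The lower bounds (1.4) hold.*

Exact rates require more regularity. Below, $I(\theta)=E_\theta\nabla\ell_\theta\nabla\ell_\theta^T$ is the Fisher information, and the norm of an array is the square root of the sum of its squared entries.

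**Condition 2:** *The set $\Omega$ is connected, the functions $\ell_\theta(x)$ and $\log w(\theta)$ are finite and five times continuously differentiable in $\theta\in\Omega$, and $I(\theta)$ is invertible. There is a measurable $r(\theta)\in(0,1]$ such that the closed ball of radius $r(\theta)$ about $\theta$ lies in $\Omega$, and*

$$M(\theta,x)=\frac1{r(\theta)}+|I(\theta)^{-1}|+\max_{1\le k\le5}\ \sup_{|\eta-\theta|\le r(\theta)}\big(|\nabla^k\ell_\eta(x)|+|\nabla^k\log w(\eta)|\big)$$

*satisfies $E\,M(\Theta,X_1)^q<\infty$ for every $q>0$.*

**Condition 3:** *There are estimators $\hat\theta_n$ with $\sup_nE|\sqrt n(\hat\theta_n-\Theta)|^q<\infty$ for every $q>0$.*

For $q=2$, Condition 3 is the hypothesis of Clarke and Barron on the Bayes risk under squared error.

Let $S_k(x)$ be the array of $k$th derivatives at $u=0$ of $u\mapsto\ell_{\theta+I(\theta)^{-1/2}u}(x)$, and let $\kappa_k=E_\theta S_k$. Let $v_k$ be the corresponding array for $\log w$. Define

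$$c_1=\frac1{12}\int|\kappa_3|^2\,w\,d\theta,\qquad
c_2=\int\Big(\frac1{12}E_\theta|S_3|^2-\frac1{16}|\kappa_4|^2\Big)w\,d\theta,\qquad
c_3=\frac1{12}\int|v_3|^2\,w\,d\theta.$$

**Theorem 2.3:** *Assume Conditions 2 and 3.*

*i) We have $nD_n\to c_1$.*

*ii) If $c_1=0$, then $n^2D_n\to c_2$, and $c_2\ge\frac1{48}\int E_\theta|S_3|^2\,w\,d\theta$.*

*iii) If $c_1=c_2=0$, then the family is quadratic and $n^3D_n\to c_3$.*

*iv) If $c_1=c_2=c_3=0$, then $\Omega=\mathbf R^d$, the prior is normal, and $D_n=0$ for every $n$.*

We give three examples. The first is the Poisson family with a lognormal prior on its mean $\mu$, parametrized by $\theta=\mu$ or by $\theta=\mu^{1/3}$. With $r(\theta)=\min(1,\theta/2)$, the function $M$ is bounded by a polynomial in $x$, $\theta$ and $1/\theta$, so Condition 2 holds. Condition 3 holds for $\bar X$, and also for $\bar X^{1/3}$ because $|\bar X^{1/3}-\mu^{1/3}|\le\mu^{-2/3}|\bar X-\mu|$.

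For $\theta=\mu$ we find $|\kappa_3|^2=4/\mu$. For $\theta=\mu^{1/3}$ we have $\ell'''=6x/\theta^3-6$ and $I(\theta)=9\theta$, which give $\kappa_3=0$ and $E_\theta|S_3|^2=|\kappa_4|^2=4/(81\mu^2)$. In the two parametrizations, respectively,

$$D_n\sim\frac{E\mu^{-1}}{3n},\qquad D_n\sim\frac{E\mu^{-2}}{972\,n^2}. \tag{2.2}$$

The second example is the *Normal*$(\theta,1)$ family with the standard logistic prior $w=F(1-F)$, where $F(\theta)=1/(1+e^{-\theta})$. Conditions 2 and 3 hold with $r=1$ and $\hat\theta_n=\bar X$. Here $c_1=c_2=0$ and $v_3=-2F(1-F)(1-2F)$. Since $4\int_0^1s^2(1-s)^2(1-2s)^2ds=2/105$,

$$D_n\sim\frac1{630\,n^3}. \tag{2.3}$$

In view of (1.2), these examples show that all the exponents in (1.3) and (1.4) are best possible.

The third example shows that Condition 1 cannot be omitted from Theorem 2.2. Keep the logistic prior and observe $X=(V,Y)$. Here $V$ is a positive integer with $P(V\ge v)=1/(1+\log v)$, and $Y$ given $V$ is *Normal*$(\theta,1/V)$. The Fisher information is $EV=\infty$.

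Given the $V_i$, the posterior has the same law as in the second example with sample size $s=\sum V_i$. There the expected distance is positive and finite for each $s$, and by (2.3) it is at most $Cs^{-3}$. For $v=\lceil e^{\sqrt n}\rceil$ we have $P(s<v)\le P(\max V_i<v)\le e^{2-\sqrt n}$. Consequently

$$0<D_n\le C'e^{-\sqrt n}. \tag{2.4}$$

**3. Lower bounds by third differences.** For a function $g$ of $\theta$, write

$$\Delta_h^3g(\theta)=g(\theta+3h)-3g(\theta+2h)+3g(\theta+h)-g(\theta),$$

and let $B_h=\{\theta\in B:\theta+3h\in B\}$. The first lemma holds for every family and prior.

**Lemma 3.1:** *For every $h\in\mathbf R^d$,*

$$\iint\min_{0\le j\le3}f_n(\theta+jh,x^n)\ \min\big(1,|\Delta_h^3\log f_n(\theta,x^n)|\big)\,d\theta\,\lambda^n(dx^n)\le16\,T_n,$$

*where the integrand is zero if the first minimum is zero.*

**Proof:** Fix $x^n$ with $0<m_n(x^n)<\infty$ and a normal density $\phi$. Put $F_j=f_n(\theta+jh,x^n)$ and $G_j=m_n(x^n)\phi(\theta+jh)$, and suppose $\min_jF_j>0$. We claim that the integrand is at most

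$$2\sum_{j=0}^3\binom3j|F_j-G_j|.$$

This is immediate if $|F_j-G_j|>F_j/2$ for some $j$. Otherwise $|\log(G_j/F_j)|\le2|F_j-G_j|/F_j$ for every $j$, and the claim follows because $\Delta_h^3\log\phi=0$. The integral of the bound over $\theta$ is $16\,m_n(x^n)\int|w_n-\phi|$. Take the infimum over $\phi$ and integrate over $x^n$. □

The second lemma is a version of the Kolmogorov-Rogozin inequality. It is proved with characteristic functions, as in Esseen (1968).

**Lemma 3.2:** *If $Y_1,\dots,Y_n$ are i.i.d., $t>0$, and $P(|\sum Y_i|>t)\le1/8$, then*

$$E\min(1,Y_1^2/t^2)\le224/n.$$

**Proof:** Let $\psi$ be the characteristic function of $Y_1$. For $0\le s\le1/(4t)$ we have $|\psi(s)^n-1|\le st+2/8\le1/2$. The principal logarithm of $\psi(s)^n$ is therefore continuous on this interval and has modulus at most one. By continuity from $s=0$, we have $\psi(s)=\exp(n^{-1}\log\psi(s)^n)$, so that $|1-\psi(s)|\le e^{1/n}-1\le2/n$.

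Averaging the real part over the interval gives $E(1-\sin Z/Z)\le2/n$, where $Z=Y_1/(4t)$. Now use $1-\sin z/z\ge\min(1,z^2)/7$. □

The third lemma is a standard measurable form of a theorem of Fréchet (1909).

**Lemma 3.3:** *Let $g$ be finite and measurable on $B$. If $\Delta_y^3g(\theta)=0$ for almost every $(\theta,y)$ with $\theta\in B_y$, then $g$ agrees almost everywhere with a polynomial of degree at most two.*

**Proof:** Let $B'$ be a smaller concentric ball. Choose $\delta$ so that $B'\subset B_y$ for $|y|<\delta$. Then choose $R$ so that $\{|g|>R\}$ has less than a third of the volume of $\{|y|<\delta\}$. For almost every $\theta\in B'$ there is a $y$ with $\Delta_y^3g(\theta)=0$ and $|g(\theta+jy)|\le R$ for $j=1,2,3$. Hence $|g|\le7R$ almost everywhere on $B'$.

So $g$ is locally integrable. Its mollifications satisfy the same equation, and therefore have vanishing third derivatives. They converge to $g$ locally in $L^1$, and the polynomials of degree at most two form a closed subspace. □

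Next we measure how far the family is from being quadratic. For $y\ne0$ and $\theta\in B_y$, let

$$\underline p(\theta,y,x)=\operatorname*{ess\,inf}_{0\le s\le3}p_{\theta+sy}(x).$$

A measurable function on a line is approximately continuous almost everywhere. Thus, for fixed $x$ and $y$ and almost every $\theta$,

$$\underline p(\theta,y,x)\le p_{\theta+sy}(x)\quad\text{for all rational }s\in[0,3]. \tag{3.1}$$

Define

$$\Gamma(y)=\int_{B_y}\int\underline p(\theta,y,x)\min\big(1,|\Delta_y^3\ell_\theta(x)|\big)\,\lambda(dx)\,d\theta,$$

the integrand being zero where $\underline p=0$. This quantity involves neither the prior nor the sample size.

**Proposition 3.1:** *Let Condition 1 hold on $B$, and let $w\ge w_0>0$ on $B$. There is a constant $C$, depending only on $K$, $B$ and $y$, such that for every $n\ge1$,*

$$\Gamma(y)\le C\Big(\frac{nT_n}{w_0}+\frac1{\sqrt n}+\frac{|\log w_0|}n\Big). \tag{3.2}$$

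**Proof:** Set

$$N=\lceil30K|y|\sqrt n\,\rceil,\qquad h=y/N. \tag{3.3}$$

For any two probability densities $p$ and $p'$,

$$\int_{p'<p/4}p\le4\int(\sqrt p-\sqrt{p'})^2,\qquad \int_{p'>4p}p\le\int(\sqrt p-\sqrt{p'})^2. \tag{3.4}$$

For $\theta\in B_h$, let $\mathcal E_\theta$ be the event that $p^n_{\theta+jh}(X^n)\ge p^n_\theta(X^n)/4$ for $j=1,2,3$. Squared Hellinger distance is subadditive over products, and $n\rho^2(\theta,\theta+jh)\le j^2/900$. Therefore

$$P_\theta(\mathcal E_\theta^c)\le56/900<1/16. \tag{3.5}$$

We divide the prior equally among the observations by putting

$$g_n(\theta,x)=\ell_\theta(x)+n^{-1}\log w(\theta).$$

Let $\xi_\theta(x)=\Delta_h^3g_n(\theta,x)$ if the four densities involved are positive at $x$, and let $\xi_\theta(x)=0$ otherwise. On $\mathcal E_\theta$ we have $\Delta_h^3\log f_n=\sum_i\xi_\theta(X_i)$ almost surely, and the first minimum in Lemma 3.1 is at least $w_0p_\theta^n/4$. Hence

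$$a(\theta)=E_\theta\,\mathbf 1_{\mathcal E_\theta}\min\Big(1,\Big|\sum_i\xi_\theta(X_i)\Big|\Big)\quad\text{satisfies}\quad\int_{B_h}a\,d\theta\le\frac{64\,T_n}{w_0}. \tag{3.6}$$

Now we pass from the sum to a single term. Let $t=t(\theta)=16a(\theta)+n^{-2}$. If $t<1$, Markov's inequality and (3.5) give $P_\theta(|\sum_i\xi_\theta(X_i)|>t)\le1/8$. Lemma 3.2 then gives

$$P_\theta(|\xi_\theta|>t)\le\frac{224}n,\qquad E_\theta|\xi_\theta|\mathbf 1_{\{|\xi_\theta|\le t\}}\le\frac{15\,t}{\sqrt n}.$$

Whether or not $t<1$, it follows that

$$E_\theta\min(1,N^2|\xi_\theta|)\le t+\frac{224}n+\frac{15N^2t}{\sqrt n}. \tag{3.7}$$

It remains to pass from the step $h$ to the step $y$. Let $\sigma$ denote translation by $h$. The identity $(\sigma^N-1)^3=(1+\sigma+\dots+\sigma^{N-1})^3(\sigma-1)^3$ reads

$$\Delta_y^3g(\theta)=\sum_{k=0}^{3N-3}\gamma_k\,\Delta_h^3g(\theta+kh),\qquad 1\le\gamma_k\le N^2,\qquad\sum_k\gamma_k=N^3. \tag{3.8}$$

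For $\theta\in B_y$, all the points $\theta+kh$ in this sum lie in $B_h$. By (3.1) and (3.8), for almost every $(\theta,x)$,

$$\underline p\,\min(1,|\Delta_y^3g_n|)\le\sum_{k=0}^{3N-3}p_{\theta+kh}(x)\min\big(1,N^2|\xi_{\theta+kh}(x)|\big).$$

Integrate this inequality, and use (3.6), (3.7) and $N\le C\sqrt n$. We obtain

$$\begin{aligned}
\int_{B_y}\int\underline p\,\min(1,|\Delta_y^3g_n|)\,d\lambda\,d\theta
&\le3N\int_{B_h}E_\theta\min(1,N^2|\xi_\theta|)\,d\theta\\
&\le C\Big(n\int_{B_h}t\,d\theta+\frac1{\sqrt n}\Big)\le C'\Big(\frac{nT_n}{w_0}+\frac1{\sqrt n}\Big).
\end{aligned}$$

Finally, $\int\underline p\,d\lambda\le1$ for almost every $\theta$. So replacing $g_n$ by $\ell$ changes the left side by at most

$$\frac8n\int_B|\log w|\,d\theta\le\frac8n\big(1+\mathrm{Vol}(B)\,|\log w_0|\big).$$

This proves (3.2). □

The exceptional probability $224/n$ in (3.7) is much larger than the scale on which we control $\xi_\theta$. It is harmless because it is incurred only $O(\sqrt n)$ times in (3.8). This is why no moment assumption on the log-likelihood is needed.

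**Proposition 3.2:** *Let Condition 1 hold on $B$. If $\Gamma(y)=0$ for every $y\ne0$, the family is quadratic on $B$.*

**Proof:** Apply Condition 1 and Fatou's lemma to the difference quotients of $p_\theta^{1/2}(x)$ along each coordinate axis. For almost every $x$, these quotients are bounded in $L^2(d\theta)$ along some sequence of steps tending to zero, and $\int_Bp_\theta(x)\,d\theta<\infty$. Thus $\theta\mapsto p_\theta^{1/2}(x)$ belongs to the Sobolev space $W^{1,2}(B)$. By Tonelli's theorem, almost every $x$ also has the property that, for almost every $(\theta,y)$, either $\underline p=0$ or $\Delta_y^3\ell_\theta(x)=0$. Fix an $x$ with both properties.

On almost every line with a given direction, a function in $W^{1,2}$ agrees almost everywhere with a continuous function; see Evans and Gariepy (1992, Section 4.9). Write $y$ in polar coordinates. For almost every direction, and almost every chord of $B$ in that direction, $p_\theta(x)$ then has a continuous version $g(s)$ such that $\Delta_b^3\log g(s)=0$ for almost every $(s,b)$ with $g>0$ on $[s,s+3b]$.

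By Lemma 3.3 and continuity, $\log g$ is a polynomial of degree at most two on each component of $\{g>0\}$. Such a component cannot have an endpoint inside the chord, since $g$ would not tend to zero there. So on the whole chord $g$ is either zero or log-quadratic.

It follows that for almost every pair $(\theta,\eta)\in B\times B$, the numbers $p_\theta(x)$ and $p_\eta(x)$ are both zero or both positive. Hence $p_\theta(x)$ is zero almost everywhere on $B$ or positive almost everywhere on $B$. In the second case $\Delta_y^3\ell_\theta(x)=0$ for almost every $(\theta,y)$ with $\theta\in B_y$, and Lemma 3.3 applies. □

**Proof of Theorem 2.1:** For part a), Proposition 3.2 provides a $y$ with $\Gamma(y)>0$. For large $n$, the last two terms on the right of (3.2) contribute at most $\Gamma(y)/2$. This gives the bound on $T_n$ with $c=\Gamma(y)/(2C)$, and (1.2) gives the bound on $D_n$.

For part b), we may assume by part a) that the family is quadratic on $B$. Fix $y$ and take $h$ as in (3.3). For almost every $\theta\in B_h$ we have $\sum_i\xi_\theta(X_i)=\Delta_h^3\log w(\theta)$ almost surely. By (3.5) and (3.6),

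$$\int_{B_h}\min(1,|\Delta_h^3\log w|)\,d\theta\le70\,T_n/w_0.$$

By (3.8),

$$\int_{B_y}\min(1,|\Delta_y^3\log w|)\,d\theta\le70\,N^3T_n/w_0\le Cn^{3/2}T_n.$$

The left side does not depend on $n$. If $\liminf n^{3/2}T_n=0$, it vanishes for every $y$, and $w$ is log-quadratic on $B$ by Lemma 3.3. This contradiction and (1.2) prove part b). □

**4. The dichotomy.** To obtain Theorem 2.2 we join the local conclusions together, and then show that a boundary would slow the convergence.

**Proof of Theorem 2.2:** Under i), the posterior is almost surely a log-quadratic probability density on $\mathbf R^d$, so it is normal. Thus i) and ii) are exclusive. By (1.2), it suffices to deduce i) from $\liminf n^{3/2}T_n=0$.

Let $U$ be a component of the open set $\{\theta\in\Omega:w(\theta)>0\}$. Cover it by countably many balls whose closures lie in $U$. By Theorem 2.1, on each ball the family is quadratic and $w$ is log-quadratic. Polynomials that agree almost everywhere on an open set coincide, so both properties hold on $U$. Since $w=e^q$ on $U$ and $w$ is continuous, $U$ has no boundary point in $\Omega$. Hence $U=\Omega$.

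It remains to show that $\Omega^c$ is null, which also makes the prior normal. Suppose it is not. Choose a ball $B'$ with closure in $\Omega$, and a vector $y$, such that $A=\{\theta\in B':\theta+y\notin\Omega\}$ has positive volume. Let $B''$ be a ball containing $B'$ and $B'+y$. Define $N$ and $h$ by (3.3), using the constant $K$ for $B''\cap\Omega$, and put

$$A_h=\{\eta:\ \eta,\ \eta+h,\ \eta+2h\in B''\cap\Omega,\quad\eta+3h\notin\Omega\}.$$

For large $n$ and $\theta\in A$, the sequence $\theta+kh$ first leaves $\Omega$ at some $k$ between $3$ and $N$. So $N$ translates of $A_h$ cover $A$, and $\mathrm{Vol}(A_h)\ge\mathrm{Vol}(A)/N$.

Take $\eta\in A_h$, and define $F_j$ and $G_j$ at the point $\eta$ as in Lemma 3.1. Then $F_3=0$. The prior $e^q$ lies between two positive constants on $B''\cap\Omega$. By (3.4), on an event of $P_\eta$-probability at least $1/2$ which does not depend on $\phi$, the ratios $F_1/F_0$ and $F_2/F_0$ also lie between two fixed positive constants. On this event,

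$$\sum_{j=0}^3|F_j-G_j|\ge cF_0 \tag{4.1}$$

for a constant $c>0$. Indeed, either $|F_j-G_j|>F_j/2$ for some $j\le2$, or else $G_3=G_0G_2^3/G_1^3$ is at least a constant multiple of $F_0$.

Integrate (4.1) over $\eta$, take the infimum over $\phi$, and integrate over $x^n$. The result is $4T_n\ge c'\,\mathrm{Vol}(A_h)\ge c''n^{-1/2}$, a contradiction. □

**5. Asymptotics of $D_n$.** In this section we assume Conditions 2 and 3.

**Proof of Theorem 2.3:** We begin with the Bartlett identities. Let $g$ be one of $p_\theta$, $p_\theta\nabla\ell_\theta$ or $p_\theta\nabla^3\ell_\theta$. By Condition 2, $g$ and $\nabla g$ are integrable in $(\theta,x)$ when $\theta$ is confined to a compact subset of $\Omega$. Integration by parts against test functions shows that if $\int g\,d\lambda$ is almost everywhere constant, then $\int\nabla g\,d\lambda=0$ almost everywhere. Thus $\kappa_1=0$ and $\kappa_2=-\mathrm{Id}$ almost everywhere. If $\kappa_3=0$ almost everywhere, then also

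$$\kappa_4=-E_\theta(S_3\otimes S_1)\quad\text{almost everywhere.} \tag{5.1}$$

From now on all arrays are evaluated at $\Theta$. Put $W_k=n^{-1/2}\sum_i(S_k(X_i)-\kappa_k)$. For a symmetric array $\beta$ of order $k$, write $\beta[u^k]$ for the associated form, and $\beta[u]$ for its contraction with $u$ in one index. We treat three cases together, with the following choices of a scale $\varepsilon$ and a polynomial $Q$.

| Case | Assumption | $\varepsilon$ | $Q(u)$ |
|---|---|---|---|
| 1 | none | $n^{-1/2}$ | $\frac16\kappa_3[u^3]$ |
| 2 | $\kappa_3=0$ a.e. | $n^{-1}$ | $\frac16W_3[u^3]+\frac1{24}\kappa_4[u^4]$ |
| 3 | $S_3=0$ a.e. | $n^{-3/2}$ | $\frac16v_3[u^3]$ |

We show that $D_n/\varepsilon^2\to c_j$ in Case $j$.

First we discard an event of negligible probability. Let $\bar M=n^{-1}\sum_iM(\Theta,X_i)$. Within distance $1/(n\bar M)$ of $\Theta$, the gradient of $\log w_n$ has norm at most $n\bar M$. Since $w_n$ integrates to one,

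$$w_n(\Theta)\le C_d\,(n\bar M)^d. \tag{5.2}$$

Let $\Theta'$ be drawn from the posterior, independently of $\Theta$ given $X^n$. Then $(\Theta',X^n)$ has the same law as $(\Theta,X^n)$. By (5.2), the second moment of $\log^+w_n(\Theta')$ grows at most polynomially in $n$. The same is true of $\mathcal D=\inf_\phi D(w_n\|\phi)$, because comparison with the *Normal*$(\hat\theta_n,\mathrm{Id})$ density gives

$$\mathcal D\le\frac d2\log2\pi+E\Big[\log^+w_n(\Theta')+\frac12|\Theta'-\hat\theta_n|^2\ \Big|\ X^n\Big]. \tag{5.3}$$

Use the coordinate $u=\sqrt n\,I(\Theta)^{1/2}(\eta-\Theta)$. By Conditions 2 and 3, its value at $\eta=\Theta'$ has moments of all orders, bounded in $n$. Fix a small $\delta>0$ and put

$$\tau=\int_{|u|>n^\delta}\big(1+|u|^2+\log^+w_n(\eta)\big)\,w_n(\eta)\,d\eta.$$

The Cauchy-Schwarz and Markov inequalities give $E\tau=O(n^{-q})$ for every $q$.

The variables $\bar M$ and $|I(\Theta)|$, and $|\kappa_k|$, $|v_k|$ and $|W_k|$ for $k\le4$, also have moments of all orders bounded in $n$. For $W_k$ this follows from the Marcinkiewicz-Zygmund inequality, conditionally on $\Theta$. Let $\mathcal G_n$ be the event that all these variables are at most $n^\delta$ and that $\tau\le n^{-5}$. Then $P(\mathcal G_n^c)$ and $E\,\mathcal D\mathbf 1_{\mathcal G_n^c}$ are $O(n^{-q})$ for every $q$.

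Next we expand the posterior on $\mathcal G_n$. Write $O_*(b)$ for a quantity bounded there by $b\,n^{C\delta}$ for all large $n$, where $C$ is an absolute constant. We take $\delta$ so small that $C\delta<1/4$ at each of the finitely many uses of this notation. As a function of $u$, the log posterior has $k$th derivative at zero equal to

$$b_k=n^{1-k/2}\kappa_k+n^{(1-k)/2}W_k+n^{-k/2}v_k.$$

For $|u|\le n^{3\delta}$ we have $|\eta-\Theta|\le r(\Theta)$, and Taylor's theorem gives

$$\log w_n(\eta)=\log w_n(\Theta)+b_1^Tu+\frac12b_2[u^2]+\varepsilon Q(u)+O_*(\varepsilon n^{-1/2}). \tag{5.4}$$

In Cases 1 and 2 we have used that the fifth order remainder is $O_*(n^{-3/2})$. In Case 3 the log-likelihood is quadratic, and the fourth order remainder of $\log w$ is $O_*(n^{-2})$.

We have $b_1=W_1+O_*(n^{-1/2})$ and $J=-b_2=\mathrm{Id}+O_*(n^{-1/2})$. Make the affine substitution $u=J^{-1}b_1+J^{-1/2}z$, which does not change $\mathcal D$. Let $\nu$ be the posterior density of $z$, and let $\varphi$ be the standard normal density. For large $n$ we have $\nu(z)\le w_n(\eta)$. Moreover, $|z|>n^{2\delta}$ implies $|u|>n^\delta$ and $|z|\le4|u|$. Therefore

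$$\int_{|z|>n^{2\delta}}(1+|z|^2+\log^+\nu)\,\nu\,dz\le16\,n^{-5}. \tag{5.5}$$

For $|z|\le n^{2\delta}$ we have $u=z+W_1+O_*(n^{-1/2})$. Let $R(z)$ be the polynomial $Q(z+W_1)$ minus its mean under $\varphi$. Exponentiate (5.4), use $\varepsilon^2\le\varepsilon n^{-1/2}$, and determine the normalizing constant from (5.5). This yields

$$\nu(z)/\varphi(z)=1+\varepsilon R(z)+O_*(\varepsilon n^{-1/2}),\qquad|z|\le n^{2\delta}. \tag{5.6}$$

Now we compute the entropy. With $L=\nu/\varphi$, we have $D(\nu\|\varphi)=\int(L\log L-L+1)\varphi$. The integrand is nonnegative, and by (5.5) the region $|z|>n^{2\delta}$ contributes $O(n^{-5})$. Let $R=R_1+\dots+R_4$ be the Hermite decomposition by degree, with norms taken in $L^2(\varphi)$. By (5.6),

$$D(\nu\|\varphi)=\frac{\varepsilon^2}2\sum_{k=1}^4\|R_k\|^2+O_*(\varepsilon^2n^{-1/2}). \tag{5.7}$$

Write $R_1=\alpha^Tz$ and $R_2=\frac12(z^T\Lambda z-\operatorname{tr}\Lambda)$ with $\Lambda$ symmetric. By (5.5) and (5.6), the mean and covariance of $\nu$ are $\varepsilon\alpha$ and $\mathrm{Id}+\varepsilon\Lambda$, up to errors $O_*(\varepsilon n^{-1/2})$. The normal density $\phi_\nu$ with the mean and covariance of $\nu$ therefore satisfies

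$$\begin{aligned}
D(\phi_\nu\|\varphi)&=\frac{\varepsilon^2}2|\alpha|^2+\frac{\varepsilon^2}4|\Lambda|^2+O_*(\varepsilon^2n^{-1/2})\\
&=\frac{\varepsilon^2}2\big(\|R_1\|^2+\|R_2\|^2\big)+O_*(\varepsilon^2n^{-1/2}).
\end{aligned} \tag{5.8}$$

Since $\log(\phi_\nu/\varphi)$ is quadratic, $\mathcal D=D(\nu\|\varphi)-D(\phi_\nu\|\varphi)$.

Let $\beta_3[z^3]/6$ and $\beta_4[z^4]/24$ be the homogeneous parts of $R$ of degrees three and four. Then $\|R_k\|^2=|\beta_k|^2/k!$ for $k=3,4$. Subtract (5.8) from (5.7) and take expectations. The $\beta_k$ have moments of all orders bounded in $n$, so the event $\mathcal G_n^c$ is again negligible, and

$$D_n/\varepsilon^2=\frac1{12}E|\beta_3|^2+\frac1{48}E|\beta_4|^2+o(1). \tag{5.9}$$

In Case 1, $\beta_3=\kappa_3$ and $\beta_4=0$, which proves i).

If $c_1=0$ we are in Case 2, where $\beta_4=\kappa_4$ and $\beta_3=W_3+\kappa_4[W_1]$. Using $E_\theta S_1S_1^T=\mathrm{Id}$ and (5.1),

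$$E_\theta|\beta_3|^2=E_\theta\big|S_3+\kappa_4[S_1]\big|^2=E_\theta|S_3|^2-|\kappa_4|^2. \tag{5.10}$$

So the limit in (5.9) is $c_2$. Also (5.10) shows that $|\kappa_4|^2\le E_\theta|S_3|^2$, which gives the inequality in ii).

If in addition $c_2=0$, that inequality gives $S_3=0$ almost everywhere. The family is then quadratic, and we are in Case 3 with $\beta_3=v_3$ and $\beta_4=0$. This proves iii).

Finally, if $c_3=0$ as well, then $w$ is log-quadratic on $\Omega$. Were $\Omega\ne\mathbf R^d$, some ball in $\Omega$ would have a boundary point $b\notin\Omega$. On this ball $w$ is bounded away from zero and $r(\theta)\le|\theta-b|$. So $E\,r(\Theta)^{-d}=\infty$, contrary to Condition 2. Hence $\Omega=\mathbf R^d$, and the prior and all posteriors are normal. This proves iv). □

**6. Applications.** We apply the results to the choice of a parametrization and to the mutual information.

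For a smooth family with $d=1$, let the new parameter $\zeta(\theta)$ solve

$$\zeta''/\zeta'=-E_\theta\ell'''_\theta/(3I(\theta)).$$

This is the classical normal likelihood transformation, and the chain rule shows that it makes $\kappa_3$ vanish. If Conditions 2 and 3 hold for $\zeta$, then $D_n=O(n^{-2})$. For the following families this order cannot be improved.

**Proposition 6.1:** *Let Condition 1 hold on a ball $B$ on which the prior is bounded away from zero and the family is not constant. Then (1.3) holds in each of the following cases:*

*i) the sample space is finite, with any parametrization;*

*ii) the observations are Poisson with mean $\mu(\theta)>0$, for any function $\mu$;*

*iii) $p_\theta(x)=p(x-\theta)$ on $\mathbf R^d$, and $p$ is not a normal density.*

**Proof:** By Theorem 2.1, it suffices to show that the family is not quadratic on $B$. Suppose that it is.

In case i), we have an identity $\sum_xe^{q_x(\theta)}=1$ on $B$, where the sum is over the points of positive probability. By analyticity it extends to $\mathbf R^d$. On any line each $q_x$ is bounded above, so it is constant or tends to $-\infty$. Going to infinity along the line shows that the constant terms already sum to one, so there are no others. The family is therefore constant.

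In case ii), the points $x=0$ and $x=1$ show that $\mu$ and $\log\mu$ are both polynomials on $B$. This forces $\mu$ to be constant.

In case iii), for almost every $x$ the density $p$ is zero or log-quadratic on $x-B$. These balls cover $\mathbf R^d$, so $p$ is log-quadratic on $\mathbf R^d$ and hence normal. □

In particular, the cube root in (2.2) attains the best order available for the Poisson family, among parametrizations and priors as in Proposition 6.1. Since $T_n$ is an infimum over all normal densities, the bounds apply equally to the Laplace approximation, to Gaussian variational approximations and to expectation propagation. By Pinsker's inequality, they hold for the Kullback-Leibler distance in either direction.

Last, let $H(w)$ be the entropy of the prior. Clarke and Barron (1990, equation (4.1)) observed that, when its terms are finite,

$$I(\Theta;X^n)=H(w)-\frac12E_m\log\det\big(2\pi e\,\mathrm{COV}(\Theta\mid X^n)\big)+D_n.$$

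Their maximum entropy bound on the mutual information is obtained by dropping $D_n$. Under Conditions 2 and 3, the amount lost by this bound is given by (1.5). Under the hypotheses of Theorem 2.2, the bound is either an equality for every $n$, or it falls short by at least a positive multiple of $n^{-3}$ for all large $n$.

## REFERENCES

Anscombe, F. J. (1964). Normal likelihood functions. *Ann. Inst. Statist. Math.* **16** 1-19.

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* **14** 336-342.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* **41** 2479-2512.

Clarke, B. S. and Barron, A. R. (1990). Entropy risk and the Bayesian central limit theorem. Manuscript, Purdue University and the University of Illinois.

Dehaene, G. P. (2019). A deterministic and computable Bernstein-von Mises theorem. arXiv:1904.02505.

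Durante, D., Pozza, F. and Szabo, B. (2024). Skewed Bernstein-von Mises theorem and skew-modal approximations. *Ann. Statist.* **52** 2714-2737.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. verw. Gebiete* **9** 290-308.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton.

Fréchet, M. (1909). Une définition fonctionnelle des polynômes. *Nouv. Ann. Math.* **9** 145-162.

Hipp, C. and Michel, R. (1976). On the Bernstein-v. Mises approximation of posterior distributions. *Ann. Statist.* **4** 972-980.

Hougaard, P. (1982). Parametrizations of non-linear models. *J. Roy. Statist. Soc. Ser. B* **44** 244-252.

Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. *Ann. Math. Statist.* **41** 851-864.

Kass, R. E. (1984). Canonical parameterizations and zero parameter-effects curvature. *J. Roy. Statist. Soc. Ser. B* **46** 86-92.

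Kass, R. E. and Slate, E. H. (1994). Some diagnostics of maximum likelihood and posterior nonnormality. *Ann. Statist.* **22** 668-695.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Lu, Y., Stuart, A. and Weber, H. (2017). Gaussian approximations for probability measures on $\mathbf R^d$. *SIAM/ASA J. Uncertain. Quantif.* **5** 1136-1165.

Sprott, D. A. (1973). Normal likelihoods and their relation to large sample theory of estimation. *Biometrika* **60** 457-465.
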